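# Flattening Monotonic Chains without Exponential Error or Extra Hidden Units

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider how a ReLU network that flattens a manifold responds to sufficiently small perturbations perpendicular to it. Basri and Jacobs flatten a *monotonic chain* of $K$ segments of dimension $m$ with one hidden layer of $K+m-1$ units. They bound the amplification of such noise by $e^{cT}$, where $T$ is the total curvature and $c$ measures the tilt of the separating hyperplanes. Taking the segments to be convex polytopes, we first show that for $c>1$ exponential growth is unavoidable in the worst case if every fold receives one unit, however the hyperplanes are chosen. We then show that it disappears when the same units are distributed unevenly. For curves and hypersurfaces the amplification drops to $\tan(\theta/2)$, where $\theta$ is the largest angle between consecutive segments. In the worst case, no single hidden layer with fewer than $2(K-1)$ units does better. In arbitrary dimension and for fixed $c$, the amplification becomes polynomial in $T$, and any fixed fraction of extra units reduces it to $O(\theta)$.

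## 1 Introduction

High-dimensional data often lies near a manifold with few degrees of freedom, but it rarely lies exactly on one. A network that extracts intrinsic coordinates should therefore ignore displacements perpendicular to the manifold. It is natural to ask how many hidden units this costs.

Basri and Jacobs (2016) give a setting in which the question is precise. They flatten a monotonic chain using $m$ units for the first segment and one unit for each *fold*, where two segments meet. Each new unit corrects the embedding along the chain, but can magnify the error perpendicular to it. This leads to their bound $e^{cT}$, which might appear to be the price of using so few units. We show that the price is due to where the units are placed. Some folds should receive two units and others none.

We first analyze networks with one unit per fold. For every $c>1$ we construct surfaces in $\mathbb R^3$ on which all such networks amplify noise exponentially in $T$, and we find the exact rate, $\sqrt{c^2-1}$. We then treat curves and hypersurfaces, which include these surfaces and the monotonic pieces of a Swiss roll. Here $K+m-1$ units achieve amplification $\tan(\theta/2)$, whatever the values of $c$ and $T$. This is exactly the worst-case optimum at every width from $K+m-1$ to $2K-3$.

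Finally we consider chains of any dimension and codimension. Two units can no longer remove all of the accumulated error, and we must choose which folds to leave empty. A rule that looks one fold ahead gives amplification polynomial in $T$, of degree $O(\log 2c)$, with no extra units.

All of our results concern exact flattening with one hidden layer and segments that are convex polytopes. As in the original analysis, the upper bounds apply to noise too small to switch any unit.

## 2 Prior Work

Many constructions use networks to represent charts of a manifold and functions on it (Shaham et al., 2018; Chui and Mhaskar, 2016; Schonsheck et al., 2019). Cloninger and Klock (2020) and Liu et al. (2023) also handle points off the manifold, by approximating maps that factor through the nearest-point projection. These networks have several hidden layers and grow with the required accuracy. For exact flattening with $K+m-1$ units, we know of no improvement on the bound of Basri and Jacobs. They give a hairpin on which their network has a large error, and they observe that starting from the middle of a chain can help. Our example applies to every starting point and every choice of separating hyperplanes.

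Another line of work relates the size of a network that fits noisy random data to its Lipschitz constant, and finds that robustness requires many more parameters than fitting does (Bubeck et al., 2020b; Bubeck and Sellke, 2021). In our setting an exponential gain is available at a fixed size.

We borrow one device from work on memorization. Two nearly identical units can switch on a linear function unrelated to the normal of their hyperplane. This is the *derivative neuron* of Bubeck et al. (2020a), who build on Baum (1988). Guiding rank-one updates by a spectral potential is also a familiar idea (Batson et al., 2012). Our contribution is to pay for each doubled unit by emptying another fold, and to show how these folds should be chosen.

## 3 Monotonic Chains and Their Networks

A chain $\mathcal C=S_1\cup\dots\cup S_K\subset\mathbb R^d$ consists of compact convex polytopes of dimension $m<d$. Consecutive segments meet in a common facet $F_k=S_k\cap S_{k+1}$, the $k$th fold.

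**Definition:** A *separator* at $F_k$ is an affine function that vanishes on $F_k$, is negative on the rest of $S_1\cup\dots\cup S_k$, and is positive on the rest of $S_{k+1}\cup\dots\cup S_K$. The chain is *monotonic* if every fold has a separator.

We drop the index $k$ when discussing a single fold. Let $w$ and $v$ be the forward-pointing unit vectors perpendicular to $F_k$ and parallel to $S_k$ and $S_{k+1}$ respectively. Their angle is $\theta_k\in(0,\pi)$, and we write
$$\theta=\max_k\theta_k,\qquad T=\sum_k\theta_k,\qquad Q=\sum_k\theta_k^2 .$$
The unit normal $a$ of a separator satisfies $a^Tw>0$ and $a^Tv>0$. The chain *has constant $c$* if separators can be chosen with $a^Tv\ge1/c$ at every fold.

A *flattening* maps $\mathcal C$ to $\mathbb R^m$, is isometric on each segment, and places consecutive segments on opposite sides of their fold. It is unique up to a rigid motion. Let $U_k$ be the $m\times d$ matrix that equals its derivative along $S_k$ and vanishes perpendicular to $S_k$. Then $u=U_kw=U_{k+1}v$ is a unit vector, and
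$$U_{k+1}=U_k+u(v-w)^T. \tag{1}$$

**Definition:** Suppose the network $f(x)=B[Ax+a_0]_+$ agrees with a flattening on $\mathcal C$. Its *amplification* is
$$\operatorname{amp}(f)=\sup\ \lim_{t\downarrow0}\frac{\|f(x+tn)-f(x)\|}{t},$$
where $x$ ranges over the relative interiors of the segments and $n$ over unit vectors perpendicular to the segment.

Call a matrix $M$ *admissible* for $S_k$ if it agrees with $U_k$ on vectors parallel to $S_k$. The rows of its error $E=M-U_k$ are perpendicular to $S_k$, so
$$MM^T=I+EE^T. \tag{2}$$
A network with Jacobian $M_k$ around the interior of each $S_k$ has amplification $\max_k\|M_k-U_k\|$. We will design these Jacobians first and then count units.

**Lemma 1.** *On a monotonic chain, admissible matrices $M_1,\dots,M_K$ are the Jacobians of a flattening network with the following cost. The first segment costs $m$ units. A fold with $M_{k+1}=M_k$ costs none. A fold with*
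$$M_{k+1}-M_k=ba^T+\sum_{i=1}^j b_ih_i^T,\qquad h_i\perp F_k,$$
*where $a$ is the normal of a separator, costs $j+1$.*

*Proof.* Let $f_k$ be the affine map with Jacobian $M_k$ that agrees with the flattening on $S_k$. Up to a translation, $f_1$ is computed by $m$ units that are active on all of $\mathcal C$.

Since $f_{k+1}-f_k$ vanishes on $F_k$, it equals $bg+\sum b_ig_i$, where $g$ is the separator and each $g_i$ is affine and vanishes on $F_k$. For small $\epsilon>0$, the function $g+\epsilon g_i$ has the same sign as $g$ at every vertex of every segment, so it is also a separator. The $j+1$ units in
$$b[g]_++\sum_i\frac{b_i}{\epsilon}\big([g+\epsilon g_i]_+-[g]_+\big)$$
therefore contribute zero before the fold and $f_{k+1}-f_k$ after it. ∎

The large weights of a pair ($j=1$) do not produce large outputs. Between its two hyperplanes $|g|\le\epsilon|g_1|$, so its contribution is within $\epsilon\|b\||g_1|$ of $\mu(f_{k+1}-f_k)$ for some $\mu\in[0,1]$.

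By (1), the choice $M_k=U_k$ gives zero amplification with two units per fold. Basri and Jacobs use one unit per fold, passing from $M$ to
$$M^b=M+\frac{M(w-v)a^T}{a^Tv}. \tag{3}$$
We call this step a *bend*. The result is admissible for $S_{k+1}$, because $M^bv=Mw=u$ and $a\perp F_k$.

## 4 Error Analysis with One Unit per Fold

By a *one-per-fold network* we mean an arbitrary affine map plus $\sum_k b_k[g_k]_+$, where $g_k$ is any separator at $F_k$. This covers the construction of Basri and Jacobs, begun at any segment. We first show that all such networks can be forced to have exponential error, and then that the rate we obtain is exact. Put $\kappa=\sqrt{c^2-1}$.

### 4.1 Worst-case error

**Theorem 1.** *For every $c>1$ and $T>\pi$ there is a two-dimensional monotonic chain in $\mathbb R^3$, with constant $c$, total curvature at most $T$ and all angles below $\pi/2$, on which every one-per-fold flattening network has amplification at least*
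$$\frac{1}{2c}\,e^{\kappa(T-\pi)}.$$

We choose a planar zigzag with bad separating lines and thicken it into a ribbon. A very tall first segment then forces the network to use those lines.

*Proof.* **The polygon.** Let $\alpha=\arccos(1/c)$, take $K$ large, and set
$$\omega=\frac{T-\pi}{K-3},\qquad \beta=\frac\pi2-\alpha+\frac\omega2<\frac\pi2,\qquad \rho=\cos\omega+\kappa\sin\omega .$$
The polygon has vertices $p_0,\dots,p_K$ and unit edges $t_k=p_k-p_{k-1}$. The polar angle of $t_k$ is $0$ for odd $k$, $\beta$ for $k=2$, and $\omega$ for even $k\ge4$. Its total curvature is $2\beta+(K-3)\omega<T$.

Let $n_k$ be the left unit normal of $t_k$. Define $q_0=q_1=0$, $q_2=t_2/\sin\beta$,
$$q_k=\rho^{2-k}\big(n_{k+1}-(-1)^k\kappa\,t_{k+1}\big)\qquad(3\le k<K),$$
and $q_K=q_{K-1}$. For $3\le k<K$ we have $q_k^Tn_k=\rho^{3-k}=q_{k-1}^Tn_k$. It follows that $q_k-q_{k-1}$ is a multiple of $t_k$ for every $k$.

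**The ribbon.** For small $\eta>0$ let
$$F_0=\{(p_0,z):|z|\le\eta^{-2}\},\qquad F_k=\{(p_k+\eta zq_k,\,z):|z|\le1\}\quad(k\ge1).$$
The convex hull $S_k$ of $F_{k-1}$ and $F_k$ is then a planar quadrilateral. As $\eta\to0$, the angles of this chain tend to those of the polygon, and its vertical projection tends to the polygon.

For $3\le k<K$, the vertical plane through $F_k$ has a normal of polar angle $\alpha$ or $\omega-\alpha$. This normal has positive inner product with every $t_j$, so the plane separates when $\eta$ is small. Its inner product with $t_{k+1}$ is $1/c$. We obtain $v$ from $(t_{k+1},0)$ by removing the component along $F_k$ and normalizing, so $a^Tv\ge1/c$.

At $F_1$ we use the normal $(t_2,0)$. At $F_2$ we begin with the vertical plane containing $S_2$. Its normal has positive inner product with every $t_j$ except $t_2$, and inner product $\cos(\alpha-\omega/2)>1/c$ with $t_3$. A slight rotation about $F_2$ makes it a separator. The chain is thus monotonic with constant $c$.

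**The error.** Suppose that for a sequence $\eta\to0$ there are one-per-fold flattenings with amplification below the claimed value. Let $(a',a_3)$ be the unit normal used at $F_k$. This separator vanishes at $(p_k,0)$ and is negative at both ends of $F_0$, so $|a_3|\le K\eta^2$. Its hyperplane contains $F_k$, so $|q_k^Ta'|=|a_3|/\eta\le K\eta$. The Jacobians are bounded, and $M_{k+1}-M_k$ has rows parallel to $(a',a_3)$. Hence
$$(M_{k+1}-M_k)(q_k,0)\to0 .$$

Choose output coordinates so that the first row of $U_k$ tends to $(t_k,0)$. Along a subsequence, the horizontal part of the first row of $M_k$ tends to $t_k+e_kn_k$, with $|e_k|$ at most the claimed value. In the limit,
$$(t_{k+1}+e_{k+1}n_{k+1})^Tq_k=(t_k+e_kn_k)^Tq_k .$$
At $k=2$ this gives $e_3=\tan(\beta/2)$. For $k\ge3$ it gives
$$e_{k+1}=\rho e_k+(-1)^k\tau,\qquad \tau=\sin\omega+\kappa(1-\cos\omega).$$
Thus $e_k+(-1)^k\tau/(1+\rho)$ is multiplied by $\rho$ at each step.

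As $K\to\infty$, we have $\tau\to0$, $\rho^{K-3}\to e^{\kappa(T-\pi)}$ and $\tan(\beta/2)\to1/(c+\kappa)>1/(2c)$. So $e_K$ exceeds the claimed value if $K$ was chosen large enough, a contradiction. ∎

### 4.2 A matching bound

Start from $M_1=U_1$, bend at every fold, and write $E_k=M_k-U_k$. For a unit vector $n\perp S_{k+1}$, let $\mu=a^Tn/a^Tv$ and $z=n-\mu v$. Then $|\mu|\le\kappa$, $\|z\|\le c$ and $a^Tz=0$. Using (1), (3) and $E_kw=0$,
$$E_{k+1}n=E_{k+1}z=E_k\big(n-\mu(v-w)\big)-u(v-w)^Tz .$$
Therefore $\|E_{k+1}\|\le(1+\kappa\theta_k)\|E_k\|+c\theta_k$, and the amplification is at most $cTe^{\kappa T}$. For one-per-fold networks, the worst-case exponential rate is exactly $\sqrt{c^2-1}$.

## 5 Curves and Hypersurfaces

We now allow the units to be distributed unevenly. We first construct a network, and then show that its error cannot be reduced in the worst case until there are two units for every fold.

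### 5.1 Pairing segments

A single affine map can flatten two adjacent segments. Write $v=\cos\theta_k\,w+\sin\theta_k\,n$, with $n$ a unit vector perpendicular to $S_k$, and set
$$V_k=U_k+\tan(\theta_k/2)\,un^T .$$
Then $V_kv=V_kw=u$, so $V_k$ is admissible for both $S_k$ and $S_{k+1}$. By (2), its error has norm $\tan(\theta_k/2)$ on both.

**Theorem 2.** *If $m=1$ or $d=m+1$, every monotonic chain is flattened by a network with at most $K+m-1$ hidden units and amplification at most $\tan(\theta/2)$.*

*Proof.* Set $M_k=M_{k+1}=V_k$ for odd $k<K$, and $M_K=U_K$ if $K$ is odd. The odd folds cost nothing.

At an even fold, the rows of $M_{k+1}-M_k$ are perpendicular to $F_k$. If $m=1$ there is only one row. If $d=m+1$ the rows lie in a two-dimensional space that contains $a$. In either case Lemma 1 applies with $j=1$. The total is at most $m+2\lfloor(K-1)/2\rfloor$ units. ∎

In particular, the surfaces of Theorem 1 can be flattened with amplification below $1$ and no extra units.

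### 5.2 Optimality

**Theorem 3.** *For all $m<d$, $K\ge2$ and $\theta\in(0,\pi)$, there is a monotonic chain with all angles equal to $\theta$ on which every flattening network with one hidden layer of fewer than $2(K-1)$ units has amplification at least $\tan(\theta/2)$.*

*Proof.* Take a planar zigzag whose edges alternate between $(\cos\frac\theta2,\pm\sin\frac\theta2)$, and form its product with $[0,1]^{m-1}$. The first coordinate provides separators.

Say that a unit with normal $a$ *cuts* a fold if its hyperplane contains the fold and $(a^Tw)(a^Tv)>0$. The input to such a unit is strictly monotone along the zigzag, so it cuts no other fold. Some fold $F_k$ is therefore cut by at most one unit.

Choose $x$ in the relative interior of $F_k$, avoiding all the units' hyperplanes that do not contain $F_k$. Consider the sector $\{x-\xi w+\zeta v:\xi,\zeta\ge0\}$ near $x$. Every unit that does not cut $F_k$ is affine there. Hence some ray $z=-\xi w+\zeta v$, with $\xi,\zeta>0$, divides the sector into two parts on which $f$ is affine. The linear parts $G$ and $G'$ satisfy
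$$Gw=u,\qquad G'v=u,\qquad Gz=G'z .$$
Write $v=\cos\theta\,w+\sin\theta\,n$ and $w=\cos\theta\,v+\sin\theta\,n'$, with unit vectors $n\perp S_k$ and $n'\perp S_{k+1}$. The last equation becomes
$$\sin\theta\,(\zeta\,Gn+\xi\,G'n')=(\xi+\zeta)(1-\cos\theta)\,u .$$
Both $\|Gn\|$ and $\|G'n'\|$ are at most $\operatorname{amp}(f)$. Thus $\operatorname{amp}(f)\ge(1-\cos\theta)/\sin\theta=\tan(\theta/2)$. ∎

For $\theta<\pi/2$ we may take $a=v$ at every fold, so this chain has constant $c=1$.

## 6 Chains of Arbitrary Dimension

When both $m$ and $d-m$ are large, the error matrix can have high rank, while a second unit at a fold supplies only a rank-one correction. We show that such corrections still prevent exponential growth.

**Theorem 4.** *Consider any monotonic chain with constant $c$, and let $q=\max\{1,\,48\ln(1+c\theta)\}$. For every integer $s\ge0$ there is a flattening network with at most $K+m-1+s$ hidden units for which*
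$$\sqrt{1+\operatorname{amp}(f)^2}\ \le\ \left(1+\frac{440\,c^2}{q}\Big(\theta^2+\frac{Q}{s+1}\Big)\right)^{q}.$$

Since $\theta^2\le Q\le\theta T$, with no extra units we obtain
$$\operatorname{amp}(f)\le(1+880\pi c^2T)^{48\ln(1+\pi c)} .$$
If $c\theta\le1/48$, the bound improves to $1+19cT$. It tends to zero as $\theta\to0$ with $c$ and $T$ fixed.

With $s=\lfloor\lambda K\rfloor$ extra units, $0<\lambda<1$, we obtain
$$\operatorname{amp}(f)^2\le e^{1760c^2\theta^2/\lambda}-1 .$$
For fixed $c$ and $\lambda$ the amplification is then $O(\theta)$, independently of $T$, $K$, $m$ and $d$. By Theorem 3, this order is optimal for $\theta<\pi/2$ whenever $(1-\lambda)K>m+1$.

### 6.1 Bending and skipping

Let $\gamma_k=c\theta_k$ and $\nu_k=(w-v)/\|w-v\|$. Because $2\cos(\theta_k/2)\ge a^T(w+v)\ge1/c$, we have
$$\|U_k\nu_k\|=\sin(\theta_k/2)\le\tan(\theta_k/2)\le\gamma_k . \tag{4}$$

Given $M$ admissible for $S_k$, write $M\nu_k=yr$, with $y\ge0$ and $r$ a unit vector. Let $P=I-rr^T$. As an alternative to bending at $F_k$, we may *skip* this fold by replacing $M$ with
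$$M^s=PM+rr^TV_k .$$
This matrix is admissible for $S_k$. It annihilates $\nu_k$, so it is also admissible for $S_{k+1}$. It differs from $M$ by a matrix of rank at most one whose rows are perpendicular to $S_k$. If the previous fold was bent, a skip therefore costs one more unit at $F_{k-1}$ and none at $F_k$.

A bend does much harm only when $y$ is large, and in that case a skip removes much of the error. To measure this, put $p=1/q$ and
$$\psi(t)=(1+t)^{p/2}-1,\qquad L(y)=\psi(y^2),$$
$$\Psi(M)=\operatorname{tr}\psi(MM^T-I)=\sum_{i=1}^m\big(\sigma_i(M)^p-1\big).$$
Here $\sigma_1\ge\sigma_2\ge\cdots$ denote singular values. By (2), those of an admissible matrix are at least $1$. The function $\psi$ is increasing and concave, with $\psi(0)=0$ and slope at most $p/2$. Consequently, for positive semidefinite $H$ and $H'$,
$$\operatorname{tr}\psi(H)\le\operatorname{tr}\psi(H+H')\le\operatorname{tr}\psi(H)+\tfrac p2\operatorname{tr}H' . \tag{5}$$

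We use three classical inequalities (see Bhatia, 1997), padding rectangular matrices with zeros.

- *Mirsky:* $\sum_i|\sigma_i(X)-\sigma_i(Y)|\le\sum_i\sigma_i(X-Y)$.
- *Gelfand–Naimark:* for any index set $J$, $\prod_{i\in J}\sigma_i(XY)\le\prod_{i\in J}\sigma_i(X)\prod_{i\le|J|}\sigma_i(Y)$.
- *Weyl:* if $X$ has eigenvalues $\lambda_i$ and $L(e^t)$ is increasing and convex in $t$, then $\sum_iL(|\lambda_i|)\le\sum_iL(\sigma_i(X))$. Our $L$ meets this condition.

**Lemma 2.** *A bend satisfies $\Psi(M^b)\le\Psi(M)+\frac18L(y)+108p\gamma_k^2$.*

*Proof.* Write $\gamma=\gamma_k$ and $\ell=\ln(1+\gamma)$, so that $p\ell\le1/48$. Let $\sigma_i$ and $\sigma_i'$ be the singular values of $M$ and $M^b$. Only the set $J$ of indices with $\sigma_i'>\sigma_i$ can increase $\Psi$.

By (3), $M^b=M(I+N)$, where $N$ has rank one, $\|N\|\le\gamma$ and $\|MN\|\le\gamma y$. At most one singular value of $I+N$ exceeds $1$. The first two inequalities above therefore give
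$$\sum_{i\in J}(\sigma_i'-\sigma_i)\le\gamma y,\qquad \prod_{i\in J}\frac{\sigma_i'}{\sigma_i}\le e^\ell .$$

If $y\le1$, the first of these bounds the increase by $p\gamma y$.

If $y>1$, split $J$ at $\Lambda=e^\ell y$. Since $\sum(x_i-1)\le\prod x_i-1$ for numbers $x_i\ge1$, the indices with $\sigma_i\le\Lambda$ contribute at most $\Lambda^p(e^{p\ell}-1)$. The others contribute at most $p\Lambda^{p-1}\gamma y\le p\ell\Lambda^p$. The total is at most $3p\ell y^p\le3p\ell(1+L(y))$.

In both cases the increase is at most $\frac1{16}L(y)+3p\gamma z$, where $z=\min\{1,y\}$. Finally, $L(y)\ge\frac p2\ln(1+z^2)\ge pz^2/3$, so
$$3p\gamma z\le\frac{pz^2}{48}+108p\gamma^2\le\frac{L(y)}{16}+108p\gamma^2 .\qquad ∎$$

**Lemma 3.** *A skip satisfies $\Psi(M^s)\le\Psi(M)-\frac12L(y)+p\gamma_k^2$ and $\|M^s\|^2\le\|M\|^2+\gamma_k^2$.*

*Proof.* Let $\Pi$ project onto the directions perpendicular to both $S_k$ and $S_{k+1}$. Put $G=M\Pi M^T$ and $e=Mn$, with $n$ as in Section 5.1. The matrix $M^s$ agrees with $V_k$ along both segments, and $M^s\Pi=PM\Pi$. Hence
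$$MM^T=I+ee^T+G,\qquad M^s(M^s)^T=I+\tan^2(\theta_k/2)\,uu^T+PGP .$$
This proves the second claim.

Next, $yr=\sin(\theta_k/2)u-\cos(\theta_k/2)e$, which implies $\frac12y^2rr^T\preceq\gamma_k^2uu^T+ee^T$. By (5),
$$\operatorname{tr}\psi\big(G+\tfrac12y^2rr^T\big)\le\Psi(M)+\tfrac p2\gamma_k^2,\qquad \Psi(M^s)\le\operatorname{tr}\psi(PGP)+\tfrac p2\gamma_k^2 .$$

It remains to compare the two traces. Choose an orthonormal basis that begins with $r$ and diagonalizes $PGP$. Since $G$ is positive semidefinite, in this basis
$$G+\tfrac12y^2rr^T=RR^T,\qquad R=\begin{pmatrix}\mu&h^T\\0&D^{1/2}\end{pmatrix},$$
where $D$ is the restriction of $PGP$ to $r^\perp$, which is diagonal, and $\mu^2\ge y^2/2$. Weyl's inequality for the triangular matrix $R$ gives
$$\operatorname{tr}\psi(RR^T)\ge\psi(y^2/2)+\operatorname{tr}\psi(PGP).$$
By concavity, $\psi(y^2/2)\ge L(y)/2$, and the first claim follows. ∎

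We also need to compare the effects of the two moves on the next fold. Let $y^s=\|M^s\nu_{k+1}\|$ and $y^b=\|M^b\nu_{k+1}\|$. Both moves change only the output direction $r$, so $PM^s=PM^b$. In the remaining direction $r^TM^s=r^TV_k$, and by (4),
$$\|V_k\nu_{k+1}\|\le\|V_k-U_{k+1}\|+\|U_{k+1}\nu_{k+1}\|\le\gamma_k+\gamma_{k+1}.$$
Thus $(y^s)^2\le(y^b)^2+(\gamma_k+\gamma_{k+1})^2$, and
$$L(y^s)\le L(y^b)+p(\gamma_k^2+\gamma_{k+1}^2). \tag{6}$$

### 6.2 Choosing the folds

We now prove Theorem 4. Each skip will be followed by a bend, so we skip only when it pays for that bend. Extra units are spent on a third move. A *trim* subtracts from $M$ the leading term in the singular value decomposition of $E=M-U_k$. It preserves admissibility and lowers $\Psi$ by exactly $L(\|E\|)$.

Set
$$Z=pc^2\Big(\theta^2+\frac{440\,Q}{s+1}\Big).$$
Begin with $k=1$ and $M=U_1$, and repeat the following steps.

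1. While $L(\|M-U_k\|)>Z$, trim $M$.
2. If $k=K$, set $M_K=M$ and stop. If $k=K-1$, set $M_{K-1}=M_K=M^s$ and stop.
3. If $L(y^s)\le2L(y)$, set $M_k=M_{k+1}=M^s$. Bend $M^s$ at $F_{k+1}$ and return to step 1 with the result, on segment $k+2$.
4. Otherwise set $M_k=M$ and return to step 1 with $M^b$, on segment $k+1$.

Whenever we reach step 1, either $k=1$ or the preceding fold has just been bent. By Lemma 1, each bend, skip and trim costs at most one unit. Each fold is bent or skipped exactly once. The network therefore has at most $K+m-1$ units, plus one for each trim.

Let $t$ be the number of trims so far, and let $\beta_k=110p\sum_{j<k}\gamma_j^2+p\gamma_k^2$. On the last segment we take $y=\gamma_K=0$. We claim that the current matrix always satisfies
$$\Psi(M)\le\beta_k-\tfrac14tZ+\tfrac14L(y). \tag{7}$$
This holds initially, since $\Psi(U_1)=0$.

*Step 3 preserves (7).* The skip removes $\frac12L(y)$, and the following bend adds back at most $\frac18L(y^s)\le\frac14L(y)$. By Lemmas 2 and 3, the new potential is at most
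$$\beta_k-\tfrac14tZ+p\gamma_k^2+108p\gamma_{k+1}^2\le\beta_{k+2}-\tfrac14tZ .$$

*Step 4 preserves (7).* By Lemma 2, the new potential is at most $\beta_k-\frac14tZ+\frac38L(y)+108p\gamma_k^2$. Here $L(y)<\frac12L(y^s)$, so (6) gives
$$\tfrac38L(y)\le\tfrac14L(y^b)+p(\gamma_k^2+\gamma_{k+1}^2).$$
The new potential is thus at most $\beta_{k+1}-\frac14tZ+\frac14L(y^b)$.

*A trim preserves (7).* By (4), $y\le\|E\|+\gamma_k$, so
$$L(y)\le2L(\|E\|)+p\gamma_k^2\le2L(\|E\|)+Z .$$
Since $L(\|E\|)>Z$, the new potential is at most
$$\beta_k-\tfrac14tZ-\tfrac12L(\|E\|)+\tfrac14Z<\beta_k-\tfrac14(t+1)Z .$$

The potential is nonnegative, and $\beta_k\le110pc^2Q\le\frac14(s+1)Z$. The last display therefore shows that at most $s$ trims occur.

Finally, every $M_k$ either has passed step 1 or results from skipping with a matrix that has. By (2) and the second part of Lemma 3,
$$L(\operatorname{amp}(f))\le Z+\tfrac p2c^2\theta^2\le440\,pc^2\Big(\theta^2+\frac Q{s+1}\Big).$$
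This is the bound in Theorem 4. ∎

## 7 Examples

Two examples can be worked by hand. The first is the hairpin of Basri and Jacobs, with vertices $(0,0)$, $(N,0)$, $(N,\epsilon)$ and $(0,\epsilon)$. Their three-unit network has amplification at least of order $N/\epsilon$. Theorem 2 uses the map $x+y$ on the first two segments and $2N+\epsilon-x$ on the third. It also has three units, and its amplification is $1$.

The second resembles one piece of a Swiss roll. Take a cylinder over a circular arc divided into equal chords, with total curvature $120^\circ$. Begin at one end and bend at every fold with $a=v$. The error obeys $e_{k+1}=e_k\cos\theta+\sin\theta$, so the amplification is $\cot(\theta/2)(1-\cos^{K-1}\theta)$.

| Segments | Angle $\theta$ | Bending at every fold | Theorem 2 |
|---|---|---|---|
| 5 | $30^\circ$ | 1.63 | 0.27 |
| 25 | $5^\circ$ | 2.00 | 0.044 |

The two networks in each row have the same width. Refining the chain makes the first slightly worse and drives the error of the second to zero.

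## 8 Discussion

The exponential error in flattening a monotonic chain comes from assigning one unit to each fold. It can persist under every choice of separating hyperplanes, yet it can always be removed by moving units between neighboring folds. For curves and hypersurfaces we have found the exact worst-case error that remains.

In other dimensions our answer is less complete. We have the optimal order for fixed $c$ with a fixed fraction of extra units. With no extra units, we do not know whether any growth in $T$ is necessary, and we have not optimized the constants in Theorem 4. The example in Theorem 1 uses a very tall segment, so it does not settle what happens for chains of bounded aspect ratio. Our paired units can need large weights when a separator has little room to tilt. It would be interesting to know how the trade-off changes when the weights are bounded.

## References

Basri, R. and Jacobs, D. (2016). Efficient representation of low-dimensional manifolds using deep networks. arXiv:1602.04723.

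Batson, J., Spielman, D. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM Journal on Computing* 41.

Baum, E. (1988). On the capabilities of multilayer perceptrons. *Journal of Complexity* 4.

Bhatia, R. (1997). *Matrix Analysis*, Chapters II–IV. Springer.

Bubeck, S., Eldan, R., Lee, Y. T. and Mikulincer, D. (2020a). Network size and weights size for memorization with two-layers neural networks. arXiv:2006.02855.

Bubeck, S., Li, Y. and Nagaraj, D. (2020b). A law of robustness for two-layers neural networks. arXiv:2009.14444.

Bubeck, S. and Sellke, M. (2021). A universal law of robustness via isoperimetry. *NeurIPS*.

Chui, C. and Mhaskar, H. (2016). Deep nets for local manifold learning. arXiv:1607.07110.

Cloninger, A. and Klock, T. (2020). A deep network construction that adapts to intrinsic dimensionality beyond the domain. arXiv:2008.02545.

Liu, H., Havrilla, A., Lai, R. and Liao, W. (2023). Deep nonparametric estimation of intrinsic data structures by chart autoencoders: generalization error and robustness. arXiv:2303.09863.

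Schonsheck, S., Chen, J. and Lai, R. (2019). Chart auto-encoders for manifold structured data. arXiv:1912.10094.

Shaham, U., Cloninger, A. and Coifman, R. (2018). Provable approximation properties for deep neural networks. *Applied and Computational Harmonic Analysis* 44.
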